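# Limits of truthful Thompson sampling for linear bandit games with private contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear bandit game with private contexts, each arriving agent reports a context and may lie to obtain a better arm. Hu and Duan (AAMAS 2025) restore truthfulness by replacing the Thompson sampling probabilities with the nearest truthful ones in the $\ell_\infty$ norm. They state an $O(\ln T)$ regret bound for two contexts and give numerical evidence for more. We determine how far this guarantee extends. For any number $N\ge3$ of contexts, their mechanism has logarithmic regret on every Gaussian instance, at almost every parameter, if and only if there are at most three arms. With four arms its regret can be linear, whichever optimal solution of the linear program is used. The cause is the norm. Among all norms that treat the arms symmetrically, total variation gives logarithmic regret for any numbers of contexts and arms, and every other norm can give linear regret. We also show that the two-context bound fails as stated: at some parameters with unique optimal arms, the regret is not $O(T^{1/2-\epsilon})$.

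## 1 Introduction

Contextual bandit algorithms choose treatments or recommendations according to each agent's profile. When the profile is self-reported, an agent who is about to be used for exploration can claim to be someone who is not. A patient from a little-studied subgroup, for example, may describe herself as a typical patient in order to avoid a new drug.

Hu and Duan [1] model this as a game between a system and one-time agents. Their mechanism computes the Thompson sampling lottery of every context. A linear program then changes these lotteries as little as possible in the $\ell_\infty$ norm, so that nobody gains by lying and every arm keeps its overall probability. They state $O(\ln T)$ frequentist regret for two contexts, and their simulations with six arms and up to nine contexts suggest the same order in general.

The program fixes how often an arm is pulled, but not who pulls it. We show that its optimum can give all the exploration intended for one context to other contexts that have nothing to learn from it. The posterior of the first context then stays where it is, and the same allocation repeats forever.

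Our contributions are as follows.

- **Linear regret.** For every $N\ge3$ and every number of arms $K\ge4$, there is an instance on which the mechanism of [1] has linear regret on an open set of parameters with prior probability close to one. The same failure occurs, with at most $K$ contexts, for every permutation-invariant norm that is not a multiple of total variation (Theorem 3.1).
- **Logarithmic regret.** With total variation, the regret is $O(\ln T)$ for all $N$ and $K$, all Gaussian priors and almost all parameters (Theorem 5.1). For $K\le3$ this is exactly the mechanism of [1], so the threshold of four arms is sharp.
- **Two contexts.** For every $\epsilon>0$, the regret of the mechanism of [1] can fail to be $O(T^{1/2-\epsilon})$ with two contexts, whether their optimal arms agree or differ (Theorem 6.1). This contradicts both regret theorems of [1] as stated. The example uses a parameter at which two suboptimal arms have equal means.

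### 1.1 Related work

Work on incentivized exploration asks when agents will follow a recommendation made with the history hidden from them [2, 3], and Thompson sampling has this property after a warm start [4]. Private types appear in that line of work in [5, 6]. In [7] it is the arms that misreport. The setting here is that of [1], where agents see the history and control only their report. We know of no other analysis of its mechanism.

The closest negative results concern approximate inference. Phan et al. [8] and Huang et al. [9] show that an adversarially chosen approximation within a fixed divergence of the posterior can cause linear regret. In our setting the posterior is exact, and the perturbation is the smallest one that the constraints allow.

Our upper bound uses two ideas of Agrawal and Goyal: saturated arms [10], and paying for an underestimated arm with the inverse probability of an optimistic sample [11]. General frequentist bounds for linear Thompson sampling inflate the posterior [10, 12]. The mechanism does not, so we prove a separate confidence bound. The two-context lower bound uses the two-sample statistic of Robbins and Siegmund [14] and a square-root boundary estimate of the kind studied by Breiman [15].

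## 2 Problem formulation

We use the model of [1]. There are $K\ge2$ arms. Their parameters $\theta_k\in\mathbb R^d$ have independent priors $\mathcal N(\mu_k,V_k)$, with $V_k$ positive definite. In each round a new agent arrives, and her context is $\chi_n$ with probability $\beta_n>0$, independently of the past. There are $N$ contexts, and $\beta_*=\min_n\beta_n$. An *instance* consists of the contexts, their probabilities and the prior.

When context $n$ receives arm $k$, we say that the pair $(n,k)$ is pulled. The reward is $v_{nk}=\chi_n^\top\theta_k$ plus independent $\mathcal N(0,1)$ noise. We draw the noise sequence of each pair in advance and write $S_{nk}(s)$ for the sum of its first $s$ terms.

Let $\mathcal F_t$ be the history before round $t$, and let $s_{nk}$ count the pulls of $(n,k)$ in it. We omit the time index when possible. The posterior of $\theta_k$ is Gaussian with covariance
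$$\hat V_k=\Big(V_k^{-1}+\sum_ns_{nk}\chi_n\chi_n^\top\Big)^{-1}.$$
The posterior of $v_{nk}$ is $\mathcal N(\hat v_{nk},\sigma_{nk}^2)$, where $s_{nk}\sigma_{nk}^2\le1$. The Thompson sampling lottery $p_n$ is the law of $\arg\max_k\tilde v_{nk}$, where the $\tilde v_{nk}$, $k\in[K]$, are independent posterior samples.

The system announces a lottery $q_n$ over the arms for each report $n$.

**Definition 2.1.** The lotteries are *truthful* if $G_{nl}(q):=\hat v_n^\top(q_n-q_l)\ge0$ for all contexts $n\ne l$.

As in [1], agents facing truthful lotteries report their true contexts. Given a norm, the mechanism solves in each round
$$
\begin{aligned}
\text{minimize}\quad&J(q)=\max_n\|q_n-p_n\|\\
\text{subject to}\quad&G_{nl}(q)\ge0\quad\text{for all }n\ne l,\\
&\textstyle\sum_n\beta_nq_n=\sum_n\beta_np_n,\\
&\text{each }q_n\text{ is a probability vector.}
\end{aligned}\tag{1}
$$
Mechanism 1 of [1] is the case of the $\ell_\infty$ norm. A *selection rule* chooses an optimal solution of (1) as a measurable function of the history. All our results hold for every selection rule.

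Only vectors whose coordinates sum to zero appear in the objective. We call a norm on these vectors *symmetric* if it is invariant under permutations of the arms, and we scale it so that $\|e_1-e_2\|=1$. The total variation norm is $\|z\|_{\rm TV}=\frac12\sum_k|z_k|$.

If $(n_t,a_t)$ is the pair pulled in round $t$, the frequentist regret at $\theta$ is
$$R(T,\theta)=\mathbb E_\theta\sum_{t=1}^T\big(\max_kv_{n_tk}-v_{n_ta_t}\big).$$
We call $\theta$ *tie-free* if $v_{nk}\ne v_{nj}$ for all $n$ and all $k\ne j$. Contexts are assumed to be nonzero, so almost every $\theta$ is tie-free. For a set $F$ of arms, $u_F$ denotes the uniform lottery on $F$, and $q_n(F)=\sum_{k\in F}q_{nk}$.

## 3 Performance analysis of norms other than total variation

### 3.1 The $\ell_\infty$ norm

Consider the following idealized state. Arms 3 and 4 are new to context 0, and all other means are known.

| $n$ | $\beta_n$ | $\hat v_n$ | $p_n$ | $q_n$ |
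|---|---|---|---|---|
| 0 | 0.1 | $(1,0,-1,-1)$ | $(.65,0,.175,.175)$ | $(.86,.14,0,0)$ |
| 1 | 0.7 | $(1,0,0,0)$ | $(1,0,0,0)$ | $(.91,.04,.025,.025)$ |
| 2 | 0.2 | $(0,1,0,0)$ | $(0,1,0,0)$ | $(.21,.79,0,0)$ |

The last column is feasible for (1) and has $\ell_\infty$ objective $0.21$.

Now take any feasible $q$ and put $w=q_{03}+q_{04}$. The constraint $G_{01}\ge0$, the marginal constraint and the bound $q_{22}\ge1-J$ give $0.8(q_{02}+2w)\le0.07+0.2J$. Also $q_{02}+w\ge0.35-J$. Together these give
$$J\ge0.21+0.8w.$$
Hence every optimal solution has $w=0$. The only context that needs to try the new arms never receives them.

### 3.2 General symmetric norms

The next theorem shows that this behavior survives noise and occurs for every symmetric norm except one.

**Theorem 3.1.** *Let $\|\cdot\|$ be a symmetric norm other than total variation. There is $N_0\le K$ with the following property. For every $N\ge N_0$ and $\epsilon\in(0,1)$, there are an instance with $N$ contexts, a constant $c>0$ and an open set $O$ of prior probability at least $1-\epsilon$ such that*
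$$R(T,\theta)\ge cT\qquad\text{for all }\theta\in O\text{ and all }T.$$
*In particular, the Bayesian regret is linear. One can take $N_0=3$ for $\ell_\infty$ when $K\ge4$, and for $\ell_r$ with $1<r<\infty$ when $K\ge3$.*

*Proof.* Let $\nu(i,m)=\|u_A-u_F\|$, where $A$ and $F$ are disjoint sets of $i$ and $m$ arms. The first lemma, proved in Appendix A, says that the norm can be reduced by spreading a deviation over several arms.

**Lemma 3.2.** *There are $i\ge2$ and $m\ge1$ with $i+m\le K$ and $\gamma:=\nu(1,m)-\nu(i,m)\in(0,1]$.*

For $\ell_\infty$ we may take $(i,m)=(2,2)$, and for $\ell_r$ we may take $(2,1)$. Put $N_0=i+1$ and label the contexts $0,1,\dots,i$. Let $F=\{i+1,\dots,i+m\}$ and $M=3/\gamma$. Define a reference state by
$$v_0^\circ=e_1-M\sum_{k\in F}e_k,\qquad p_0^\circ=\tfrac34e_1+\tfrac14u_F,\qquad v_j^\circ=p_j^\circ=e_j\quad(1\le j\le i).$$
Let $\beta_0=\delta^2$ and $\beta_2=\dots=\beta_i=\delta$, and give context 1 the remaining probability. The next lemma is proved in Appendix B.

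**Lemma 3.3.** *For all sufficiently small $\delta>0$, if $\hat v$ and $p$ are entrywise within $\delta$ of $v^\circ$ and $p^\circ$, then every optimal solution of (1) has $q_0(F)=0$.*

Fix such a $\delta\le1/(20K)$. Let the contexts be the standard basis of $\mathbb R^{i+1}$ and let the priors be diagonal, so that different pairs are independent. Call the pairs $(0,k)$ with $k\in F$ *hidden*. Give them the prior $\mathcal N(-M,\omega^2)$, where $\Phi((M+1)/\omega)^m=3/4$ and $\Phi$ is the standard normal distribution function. Give every other pair the prior $\mathcal N(v^\circ_{nk},\sigma_0^2)$.

Call a round *trapped* if no hidden pair has been pulled before it and every other posterior mean is within $2\rho$ of $v^\circ_{nk}$. As $\rho,\sigma_0\to0$, the state $(\hat v,p)$ converges to $(v^\circ,p^\circ)$ uniformly over trapped rounds. So we can fix $\rho\le1/4$ such that Lemma 3.3 applies in every trapped round, for all small $\sigma_0$.

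Let $O$ be the set where $|v_{nk}-v_{nk}^\circ|<\rho$ for all pairs that are not hidden. After $s$ pulls of such a pair,
$$\hat v_{nk}-v^\circ_{nk}=\frac{s(v_{nk}-v^\circ_{nk})+S_{nk}(s)}{s+\sigma_0^{-2}}.$$
Apply Ville's inequality to the martingales $\exp(\pm2\rho S_{nk}(s)-2\rho^2s)$. For $\theta\in O$, this gives
$$\mathbb P_\theta\big(|\hat v_{nk}-v^\circ_{nk}|>2\rho\text{ for some }s\big)\le2e^{-2\rho^2/\sigma_0^2}.\tag{2}$$
Choose $\sigma_0$ so small that these probabilities sum to at most $\epsilon$ and $O$ has prior probability at least $1-\epsilon$. By induction on $t$, all rounds are trapped with probability at least $1-\epsilon$.

In a trapped round, the marginal constraint forces an arm of $F$ to be pulled with probability at least $\beta_0p_0(F)\ge\beta_0/5$. That arm goes to a context $j\ge1$, whose gap is at least $1/2$. Hence $R(T,\theta)\ge(1-\epsilon)\beta_0T/10$.

For $N>N_0$, divide $\beta_2$ among several distinct multiples $b\chi_2$ with $b\ge1$. These contexts have the same Thompson lottery and the same preferences. Averaging their lotteries, weighted by arrival probability, maps feasible points of the new program to feasible points of the old one without increasing $J$. Copying a lottery does the reverse. So every optimal solution still has $q_0(F)=0$. Inequality (2) also holds, with $s$ replaced by the sum of the squared multipliers and $S_{nk}$ by the correspondingly weighted noise sum. ∎

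## 4 The total variation mechanism

With the total variation norm, (1) is still a linear program. For $K\le3$ it is the program of [1]. Indeed, a nonzero vector with at most three coordinates that sum to zero has a single positive or a single negative coordinate. Its $\ell_\infty$ and total variation norms therefore agree.

Let $g_n$ be the first arm that maximizes $\hat v_{nk}$, and let
$$\lambda=\max_n(1-p_{ng_n})$$
be the largest exploration probability of any context. The program always moves less probability than this.

**Lemma 4.1.** *With the total variation norm, every optimal solution of (1) satisfies $\|q_n-p_n\|_{\rm TV}\le(1-\beta_*)\lambda$ for all $n$.*

*Proof.* Each vector $r_n=p_n-(1-\lambda)e_{g_n}$ is nonnegative and has mass $\lambda$. Set
$$q_n=(1-\lambda)e_{g_n}+\sum_l\beta_lr_l.$$
These lotteries satisfy the marginal constraint. They are truthful because $q_n-q_l=(1-\lambda)(e_{g_n}-e_{g_l})$. Finally, $q_n-p_n=\sum_{l\ne n}\beta_l(r_l-r_n)$ has total variation norm at most $(1-\beta_n)\lambda$. The optimal value is therefore at most $(1-\beta_*)\lambda$. ∎

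Thus the context that explores most keeps at least a fraction $\beta_*$ of its own exploration. Other contexts may lose all of theirs for a while, but the next section shows that this does not change the order of the regret.

## 5 Regret analysis under total variation for any number of contexts

**Theorem 5.1.** *Fix any instance and any tie-free $\theta$. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest values of $|v_{nk}-v_{nj}|$ over all $n$ and $k\ne j$. The total variation mechanism satisfies*
$$R(T,\theta)\le\frac{196\,NK\Delta_{\max}}{\beta_*^2\Delta^2}\ln T+C,$$
*where $C$ depends only on the instance and $\theta$.*

*Proof.* Put $\varepsilon=\Delta/7$. Let $h_{k,t}$ be the smallest $h\ge0$ such that
$$|\hat v_{nk}-v_{nk}|\le\varepsilon+h\sigma_{nk}\tag{3}$$
for every context $n$ in all rounds up to $t$. Define
$$Z_t=\prod_k\frac1{\Phi(-h_{k,t})},\qquad Z=\sup_tZ_t.$$
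Since $\theta$ is fixed, $Z_t$ is $\mathcal F_t$-measurable. We use two lemmas, proved in Appendices C and D.

**Lemma 5.2.** *Under any sampling policy, $\mathbb E[Z\ln Z]$ is bounded by a constant that depends only on the instance and $\theta$.*

**Lemma 5.3.** *Let $\ell\ge\max_kh_{k,t}$, and call a pair* saturated *in round $t$ if $\ell\sigma_{nk}\le\varepsilon$. Given $\mathcal F_t$, an unsaturated pair is pulled with probability at least $\beta_*(\beta_*\lambda_t-Ke^{-\ell^2/2})$.*

For a number $A\ge1$, take $\ell=\sqrt{2\ln(AZ_t)}$. This is allowed because $\Phi(-h)\le e^{-h^2/2}$. Let $X_t$ indicate that an unsaturated pair is pulled in round $t$. Such a pair has been pulled fewer than $\ell^2/\varepsilon^2$ times. Therefore
$$\mathbb E[X_t\mid\mathcal F_t]\ge\beta_*^2\lambda_t-\frac{\beta_*K}{AZ_t},\qquad\sum_tX_t\le NK\Big(1+\frac{2\ln(AZ)}{\varepsilon^2}\Big).\tag{4}$$
We apply (4) twice.

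First take $A=T$ and sum over $t\le T$. By Lemma 5.2,
$$\sum_{t\le T}\mathbb E\lambda_t\le\frac{2NK}{\beta_*^2\varepsilon^2}\ln T+O(1).\tag{5}$$

Next, call a round *wrong* if, for some $n$, the arm $g=g_n$ differs from the optimal arm $\alpha$ of context $n$. By (3), the independent events $\tilde v_{n\alpha}\ge v_{n\alpha}-\varepsilon$ and $\tilde v_{ng}\le v_{ng}+\varepsilon$ have conditional probabilities at least $\Phi(-h_{\alpha,t})$ and $\Phi(-h_{g,t})$. When both occur, Thompson sampling does not choose $g$. Hence $\lambda_t\ge1/Z_t$ in every wrong round.

Taking $A=2K/\beta_*$ in (4) now gives
$$\mathbf 1\{t\text{ is wrong}\}\le2\beta_*^{-2}\,\mathbb E[Z_tX_t\mid\mathcal F_t].$$
The expected number of wrong rounds is thus at most $2\beta_*^{-2}\,\mathbb E[Z\sum_tX_t]$. This is finite by (4) and Lemma 5.2.

In any other round, Lemma 4.1 shows that each context receives a suboptimal arm with probability at most $2\lambda_t$. Multiplying (5) by $2\Delta_{\max}$ completes the proof. ∎

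The weights in (1) need not be the true arrival probabilities. With uniform weights, the same proof gives the bound with $\beta_*/N$ in place of $\beta_*^2$. Combining Theorems 3.1 and 5.1 gives an exact characterization.

**Corollary 5.4.** *Fix $K$ and a symmetric norm. The mechanism has $O(\ln T)$ regret on every instance at almost every parameter if and only if the norm is total variation. For each fixed $N\ge3$, the mechanism of [1] has this property if and only if $K\le3$.*

## 6 Regret analysis under the $\ell_\infty$ norm for two contexts

The theorems in Sections 5 and 6 of [1] assert $O(\ln T)$ regret for two contexts. In rounds with a conflict, their proofs draw a virtual context and run Thompson sampling on it. This gives both contexts the lottery $\sum_n\beta_np_n$, which is feasible for (1) but need not be optimal. For the mechanism that solves (1), both statements fail.

**Theorem 6.1.** *For every $\epsilon\in(0,1/2)$ there is an instance with $N=d=2$ on which the $\ell_\infty$ mechanism satisfies*
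$$\limsup_{T\to\infty}\frac{R(T,\theta)}{T^{1/2-\epsilon}}=\infty\tag{6}$$
*at some $\theta$ for which each context has a unique optimal arm. The two optimal arms can be required to be equal, or to be different.*

In Section 3.1, the third context supplied a well-known arm that could take the place of exploration. Here that arm is supplied by a context that hesitates between two equally good suboptimal arms.

*Proof.* We first fix constants using the following lemma, proved in Appendix E.

**Lemma 6.2.** *There are $L\ge2$, $z_-\in(0,1)$ and $z_+>2$ with the following property. A Brownian motion started at any $B(1)\in[1,2]$ satisfies*
$$B(s)/\sqrt s\in[z_-,z_+]\text{ on }[1,L]\quad\text{and}\quad B(s)/\sqrt s\in[1,2]\text{ on }[L,2L]$$
*with probability at least $2L^{-(1+\epsilon)/2}$.*

Choose $w>0$ with $2w+\Phi(-z_-)<1/2$, and choose $m\ge3$ with $2^{-m}<w$. Let $K=m+3$ and $F=\{4,\dots,K\}$. The contexts 0 and 1 are the standard basis of $\mathbb R^2$, and $\beta_0=\delta$. The reference states are
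$$
\begin{aligned}
v_0^\circ&=(1,0,2,-1,\dots,-1),&p_0^\circ&=we_3+(1-w)u_F,\\
v_1^\circ&=(0,0,-1,-1,\dots,-1),&p_1^\circ&=(1-\pi)e_1+\pi e_2,
\end{aligned}
$$
where $\pi$ ranges over $[\Phi(-z_+),\Phi(-z_-)]$. The next lemma is proved in Appendix F.

**Lemma 6.3.** *For all sufficiently small $\delta>0$, if $(\hat v,p)$ is entrywise within $\delta^2$ of a reference state, then every optimal solution of (1) has $q_0(F)=0$, $q_{13}=0$ and $q_{11},q_{12}>0$.*

Fix such a $\delta$, small enough that the hypothesis also implies $p_0(F)\ge1/2$. The prior is diagonal and is defined as follows.

- The pairs $(0,k)$ with $k\in F$ have prior $\mathcal N(-1,\omega^2)$, where $\Phi(3/\omega)^m=w$.
- The pairs $(1,1)$ and $(1,2)$ have priors $\mathcal N(1.2\sigma_0,\sigma_0^2)$ and $\mathcal N(-1.2\sigma_0,\sigma_0^2)$.
- Every other pair has prior $\mathcal N(v^\circ_{nk},\sigma_0^2)$.

Call $(1,3)$ and the pairs $(0,k)$ with $k\in F$ *hidden*. Call a pair *ordinary* if it is not hidden and is neither $(1,1)$ nor $(1,2)$. With $P_k=\sigma_{1k}^{-2}$, define
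$$I=\frac{P_1P_2}{P_1+P_2},\qquad\zeta=\sqrt I\,(\hat v_{11}-\hat v_{12}),\qquad\bar v=\frac{P_1\hat v_{11}+P_2\hat v_{12}}{P_1+P_2}.$$

Call a round *trapped* if the following conditions hold:

- no hidden pair has been pulled before it;
- every ordinary posterior mean is within $2\rho$ of $v^\circ_{nk}$;
- $|\bar v|\le2\sigma_0$ and $\zeta\in[z_-,z_+]$.

In a trapped round we have $|\hat v_{11}-\hat v_{12}|\le\sqrt2z_+\sigma_0$, and the event $\tilde v_{12}>\tilde v_{11}$ has probability $\Phi(-\zeta)$. So for small $\rho$ and all small $\sigma_0$, Lemma 6.3 applies with $\pi=\Phi(-\zeta)$. Fix such $\rho,\sigma_0\le1/4$, with the bounds (2) summing to at most $1/2$ over the ordinary pairs.

Let $O$ be the set of parameters with $v_{11}=v_{12}\in(-\sigma_0/5,\sigma_0/5)$ and with $|v_{nk}-v_{nk}^\circ|<\rho$ for all ordinary pairs. The hidden means are unrestricted. Thus $O$ is an open subset of a hyperplane. The last lemma is proved in Appendix G.

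**Lemma 6.4.** *For every nonempty relatively open $O'\subseteq O$ there is $c>0$ such that, for all large $T$,*
$$\sup_{\theta\in O'}\mathbb P_\theta(\text{rounds }1,\dots,T\text{ are trapped})\ge cT^{-(1+\epsilon)/2}.$$

In a trapped round, an arm of $F$ is pulled with probability at least $\delta/2$. It goes to context 1, whose gap is at least $1/2$. Hence, for large $T$,
$$\sup_{\theta\in O'}R(T,\theta)\ge\tfrac14c\delta\,T^{(1-\epsilon)/2}.\tag{7}$$

The law of the first $T$ rounds is continuous in $\theta$ in total variation, so $R(T,\cdot)$ is continuous. For each integer $j$, the set
$$\{\theta\in O:R(T,\theta)\le jT^{1/2-\epsilon}\text{ for all }T\}$$
is therefore closed in $O$. By (7), it has empty interior in $O$. Baire's theorem shows that (6) holds on a dense subset of $O$.

This dense subset meets the region where $v_{13}>1$ and $v_{0k}<0$ for all $k\in F$. There, arm 3 is uniquely optimal for both contexts. It also meets the region where $v_{13}>1$, $v_{04}>3$ and $v_{0k}<0$ for $k>4$. There, the unique optimal arms are 4 and 3. ∎

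## 7 Conclusion

Whether the nearest truthful version of Thompson sampling keeps learning depends on how distance is measured. Total variation is the only symmetric norm that gives logarithmic regret on every instance at almost every parameter. The mechanism of Hu and Duan therefore extends to any number of contexts with up to three arms, and beyond that it can be repaired by changing only its objective.

Our lower bounds concern the mechanism that solves the program, and not the averaging shortcut also mentioned in [1]. The parameters in Theorem 6.1 form a null set. The regret of the $\ell_\infty$ mechanism at tie-free parameters with exactly two contexts and $K\ge4$ remains open.

## Appendix A. Proof of Lemma 3.2

A vector $z$ with coordinate sum zero is a nonnegative combination of vectors $e_j-e_k$ with total weight $\|z\|_{\rm TV}$. Hence $\|z\|\le\|z\|_{\rm TV}$, and in particular $\nu\le1$.

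Since the two norms differ, some $z$ has $\|z\|<\|z\|_{\rm TV}=1$. Suppose it has $i$ positive and $m$ negative coordinates. Averaging $z$ over permutations within these two groups gives $\nu(i,m)\le\|z\|<1$.

If $\nu(i,m)<\nu(1,m)$, the pair $(i,m)$ works. Otherwise $\nu(m,1)=\nu(1,m)<1=\nu(1,1)$, and the pair $(m,1)$ works. ∎

## Appendix B. Proof of Lemma 3.3

Here $o(1)$ denotes a term that tends to zero with $\delta$, uniformly over the permitted $\hat v$ and $p$. Suppose that $q$ is feasible and $q_{0k}>0$ for some $k\in F$. We construct a feasible point with a smaller objective.

**The objective at $q$.** Since $\beta_1=1-o(1)$, the marginal constraint gives $q_1=e_1+o(1)$. As $(v_0^\circ)^\top q_0\le q_{01}$, the constraint $G_{01}(q)\ge0$ then gives $q_0=e_1+o(1)$. Hence
$$J(q)\ge\tfrac14\nu(1,m)-o(1).$$

**A closer point that is not truthful.** Let $f$ agree with $p_0$ on $F$ and vanish elsewhere, and write $|f|=p_0(F)$. Define
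$$y_0=p_0-f+|f|u_{[i]},\qquad y_j=p_j+\frac{\beta_0}{i\beta_j}(f-|f|e_j)\quad(1\le j\le i).$$
For small $\delta$ these are lotteries, and they satisfy the marginal constraint. Moreover, $y_0=\frac34e_1+\frac14u_{[i]}+o(1)$ and $y_j=e_j+o(1)$. Thus
$$J(y)=\tfrac14\nu(i,m)+o(1)\le J(q)-\gamma/4+o(1).$$

**An exchange.** Let $D_0=e_1-e_k$, let $D_1=-(\beta_0/\beta_1)D_0$, and let $D_j=0$ for $j\ge2$. Put $b=\frac14(1-1/i)\in[\frac18,\frac14)$. Up to $o(1)$, the linear functions $G_{nl}$ take the following values.

| | $G_{01}$ | $G_{10}$ | every other $G_{nl}$ |
|---|---|---|---|
| at $y$ | $-b$ | $b$ | at least $3/4$ |
| at $D$ | $M+1$ | $-1$ | at least $0$ |

Since $M\ge3$, we have $G_{nl}(4My+D)\ge\frac12-o(1)>0$ for all $n\ne l$. For small $\tau>0$, set
$$q'=(1-4M\tau)q+\tau(4My+D).$$
This point is truthful, satisfies the marginal constraint, and has rows that sum to one. It is nonnegative because $D$ is negative only at $(0,k)$ and $(1,1)$, where $q$ is positive. Finally, $\|D_n\|\le1$ and $M\gamma=3$, so
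$$J(q')\le(1-4M\tau)J(q)+4M\tau J(y)+\tau\le J(q)-\tau(2-o(1))<J(q).$$
Thus $q$ is not optimal. ∎

## Appendix C. Proof of Lemma 5.2

Fix a round, an arm $k$ and a context $n$. Put $y=\hat V_k\chi_n$ and $w_l=\chi_l^\top y$. Then
$$
\begin{aligned}
\hat v_{nk}-v_{nk}&=y^\top V_k^{-1}(\mu_k-\theta_k)+\sum_lw_lS_{lk}(s_{lk}),\\
\sigma_{nk}^2&=y^\top V_k^{-1}y+\sum_ls_{lk}w_l^2.
\end{aligned}
$$
The first term of the error is at most $b\sigma_{nk}$ in absolute value, where $b=\max_k\|V_k^{-1/2}(\mu_k-\theta_k)\|_2$. Choose $\kappa>0$ with $\kappa\sum_l\chi_l\chi_l^\top\preceq V_k^{-1}$ for all $k$. Then
$$\sum_l(s_{lk}+\kappa)w_l^2\le\sigma_{nk}^2.\tag{8}$$

We use the following result [13]: the least-squares solution of a linear system with full column rank lies in the convex hull of the solutions of its nonsingular square subsystems. Rescaling the equations does not change those solutions, so the same holds for weighted least squares.

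The vector $s_{lk}\hat V_k\chi_l$ minimizes
$$\|V_k^{-1/2}x\|_2^2+\sum_js_{jk}\big(\chi_j^\top x-\mathbf 1\{j=l\}\big)^2$$
over $x$. It is therefore bounded uniformly in the counts. Hence $\sum_ls_{lk}|w_l|\le C_0$ for a constant $C_0$ that depends only on the instance.

Put $\varepsilon'=\varepsilon/C_0$, and define the independent nonnegative variables
$$Y_{lk}=\sup_{s\ge0}\frac{|S_{lk}(s)|-\varepsilon's}{\sqrt{s+\kappa}}.$$
By (8) and the Cauchy–Schwarz inequality, $h_{k,t}\le b+(\sum_lY_{lk}^2)^{1/2}$ for all $t$. Since $1/\Phi(-h)\le\sqrt{2\pi}\,e^{(h+1)^2/2}$,
$$\ln Z\le C_1+\sum_{l,k}\big(Y_{lk}^2/2+(b+1)Y_{lk}\big).$$
The right side is at most a constant times $\exp(\sum_{l,k}Y_{lk})$. With $a=b+2$, it follows that
$$Z\ln Z\le C_2\prod_{l,k}\exp\big(Y_{lk}^2/2+aY_{lk}\big).$$

By independence, it remains to show that each factor has a finite mean. Bound the supremum defining $Y_{lk}$ by a sum over $s$, and use the $\mathcal N(0,s)$ density of $S_{lk}(s)$. This gives
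$$\mathbb E\,e^{Y_{lk}^2/2+aY_{lk}}\le1+\sqrt{1+\kappa}\sum_{s\ge1}e^{-\varepsilon'^2s/2}\int_0^\infty\exp\Big((a-\varepsilon'\sqrt s)x-\frac{\kappa x^2}{2s}\Big)\,dx.$$
Every integral is finite, and it is at most 1 once $\varepsilon'\sqrt s\ge a+1$. The series therefore converges. ∎

## Appendix D. Proof of Lemma 5.3

We first prove a comparison between two arms $a$ and $b$:
$$\hat v_{na}\ge\hat v_{nb}\ \text{ and }\ \sigma_{na}\ge\sigma_{nb}\quad\Longrightarrow\quad p_{na}\ge p_{nb}.\tag{9}$$
Lowering the mean of $a$ decreases $p_{na}$ and increases $p_{nb}$. So we may assume that the two means are equal, and then that they are zero.

Let $f_a$ and $f_b$ be the two sampling densities. Let $H$ be the distribution function of the largest remaining sample, with $H\equiv1$ if $K=2$. Put $\psi(x,y)=f_a(x)f_b(y)-f_b(x)f_a(y)$. Then $\psi\ge0$ when $x>|y|$, and $\psi(-y,-x)=-\psi(x,y)$. Hence
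$$p_{na}-p_{nb}=\iint_{x>y}\psi(x,y)H(x)\,dx\,dy=\iint_{x>|y|}\psi(x,y)\big(H(x)-H(-y)\big)\,dx\,dy\ge0.$$

Now let $n$ attain the maximum that defines $\lambda_t$, and let $U$ be its set of unsaturated arms. If $U=[K]$, the lemma is immediate. Otherwise, let $b$ be the saturated arm with the largest true mean.

By (3), each saturated arm has its posterior mean within $2\varepsilon$ of its true mean. Its sample is within $3\varepsilon$ of the true mean, except with probability $2\Phi(-\ell)\le e^{-\ell^2/2}$. Since $6\varepsilon<\Delta$,
$$p_n(U)\ge1-p_{nb}-Ke^{-\ell^2/2}.$$
If $g_n$ is saturated, then $g_n=b$. If it is not, then $\sigma_{ng_n}>\sigma_{nb}$, and (9) gives $p_{ng_n}\ge p_{nb}$. In both cases $1-p_{nb}\ge\lambda_t$. By Lemma 4.1,
$$q_n(U)\ge p_n(U)-(1-\beta_*)\lambda_t\ge\beta_*\lambda_t-Ke^{-\ell^2/2}.$$
Context $n$ arrives with probability at least $\beta_*$, which proves the lemma. ∎

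## Appendix E. Proof of Lemma 6.2

Let $B(1)=y\in[1,2]$. By the reflection principle, on the event that $B$ stays positive on $[1,L]$, the variable $B(L)$ has density
$$\frac{e^{-(x-y)^2/(2(L-1))}}{\sqrt{2\pi(L-1)}}\Big(1-e^{-2xy/(L-1)}\Big).$$
For large $L$, this is at least a constant times $1/L$ on $[1.4\sqrt L,1.6\sqrt L]$. Starting from that interval, the requirement on $[L,2L]$ holds with probability at least an absolute constant, by scaling. So $B$ stays positive and meets that requirement with probability at least $c_0L^{-1/2}$.

Fix $L$ with $c_0L^{-1/2}\ge3L^{-(1+\epsilon)/2}$. A positive path that violates the requirement on $[1,L]$ has its minimum there in $(0,z_-\sqrt L)$ or its maximum above $z_+$. The probability of this tends to zero, uniformly in $y$, as $z_-\to0$ and $z_+\to\infty$. ∎

## Appendix F. Proof of Lemma 6.3

Again $o(1)$ is uniform as $\delta\to0$. The marginal constraint reads
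$$q_1=p_1-\frac{\delta}{1-\delta}(q_0-p_0).\tag{10}$$
Hence $J(q)=\|q_0-p_0\|_\infty$ and $q_1=p_1^\circ+o(1)$. In particular, $q_{11},q_{12}>0$.

Relax (1) by dropping the constraint $G_{10}\ge0$, and let $q$ be feasible for the relaxed program. Since $p_{13}\le\delta^2$, the constraint $q_{13}\ge0$ gives $q_{03}\le w+o(1)$. The constraint $G_{01}\ge0$ gives $q_{01}+2q_{03}\ge1-\pi-o(1)$. Therefore
$$q_{01}-p_{01}\ge1-\pi-2w-o(1)>1/2.$$
For $k\ne1$, both $q_{0k}$ and $p_{0k}$ lie in $[0,1/2)$. Thus $J(q)=q_{01}-p_{01}$ on the whole relaxed feasible set.

Consider the following two changes to $q_0$, with $q_1$ adjusted according to (10).

- If $q_{0k}>0$ for some $k\in F$, add $\tau(3e_2-e_1-2e_k)$.
- If $q_{13}>0$, add $\tau(e_3-e_1)$.

For small $\tau>0$, each change preserves nonnegativity, raises $G_{01}$ by $\tau(1+o(1))$ and lowers $q_{01}$. So every relaxed optimum has $q_0(F)=0$ and $q_{13}=0$.

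At such a point, (10) gives $q_{03}\ge p_{03}$, and hence $G_{10}(q)\ge w-o(1)>0$. Every relaxed optimum is therefore feasible for (1), and the two programs have the same optimal solutions. ∎

## Appendix G. Proof of Lemma 6.4

Fix $\theta^*\in O'$, and let $x^*$ be its common value of $v_{11}$ and $v_{12}$. Let $\theta^x$ be obtained from $\theta^*$ by changing this common value to $x$. Choose $r>0$ so that $\theta^x\in O'$ whenever $|x-x^*|\le r$.

Let $\mathbb Q$ be the law of the process run at $\theta^x$, with $x\sim\mathcal N(0,\sigma_0^2/2)$. By (2), with probability at least $1/2$ the noise sequences of the ordinary pairs keep their posterior means within $2\rho$ of $v^\circ$ forever. These sequences are independent of $x$ and of the other sources of randomness, so we condition on such a realization. By Lemma 6.3, a run of trapped rounds can then end only through the conditions on $\zeta$ and $\bar v$.

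**A Brownian motion.** Under $\mathbb Q$, the conditional law of $x$ given the history is $\mathcal N(\bar v,1/P)$, where $P=P_1+P_2$. A pull of $(1,1)$ or $(1,2)$ therefore changes $\bar v$ by a centered Gaussian with variance $1/P-1/(P+1)$.

Let $W=\zeta\sqrt I$. Then
$$W=P_2(\bar v-\hat v_{12})=P_1(\hat v_{11}-\bar v),\qquad I=P_2-P_2^2/P=P_1-P_1^2/P.$$
Use the first form of each identity for a pull of $(1,1)$, and the second for a pull of $(1,2)$. Given the history and the pair pulled, the increment of $W$ is a centered Gaussian whose variance is the increment of $I$. That increment is at most 1. Interpolating with independent Brownian bridges, we may write $W_t=B(I_t)$ for a Brownian motion $B$.

**The start.** Fix a large integer $s_0$. Initially, the two numbers
$$(\hat v_{11}-x^*)/\sigma_{11}\qquad\text{and}\qquad(x^*-\hat v_{12})/\sigma_{12}$$
lie in $(1,1.4)$. While they do so, we have $\zeta\in(1,2)$ and $|\bar v-x^*|\le1.4\max(\sigma_{11},\sigma_{12})$, so the rounds are trapped.

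In trapped rounds both pairs have a positive probability of being pulled, and rewards have positive densities. So with positive probability, the first $2s_0$ rounds pull each of the two pairs $s_0$ times and keep both numbers in $(1,1.4)$. At that point $I=I_0\ge s_0/2$, $\zeta\in[1,2]$ and $|\bar v-x^*|\le1.4/\sqrt{s_0}$.

**Blocks.** Divide the remaining time into blocks. A block that starts with $I=I'$ ends when $I$ first reaches $LI'$. At that time $I\le2LI'$. Call the block *successful* if:

- $\zeta$ stays in $[z_-,z_+]$, and lies in $[1,2]$ when the block ends;
- $\bar v$ stays within $(I')^{-1/4}$ of its value at the start of the block.

If a successful block never ends, we count all later blocks as successful.

Suppose a block starts with $\zeta\in[1,2]$. By scaling and Lemma 6.2, the first condition has conditional probability at least $2L^{-(1+\epsilon)/2}$. The martingale $\bar v$ has remaining variance at most $1/P\le1/I'$. By Kolmogorov's inequality, the second condition fails with probability at most $(I')^{-1/2}$. For large $s_0$, the block therefore succeeds with conditional probability at least $L^{-(1+\epsilon)/2}$.

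Also take $s_0$ so large that
$$\frac{1.4}{\sqrt{s_0}}+\sum_{j\ge0}(L^jI_0)^{-1/4}\le\frac r2.$$
During an initial run of successful blocks, all rounds are then trapped and $|\bar v-x^*|\le r/2$.

The first $j$ blocks last at least $L^j-1$ rounds. Take $j=\lceil\log_L(T+1)\rceil$. For $T>2s_0$, it follows that the event
$$\{\text{rounds }1,\dots,T\text{ are trapped and }|\bar v_T-x^*|\le r/2\}$$
has $\mathbb Q$-probability at least $c_1T^{-(1+\epsilon)/2}$, where $c_1>0$ does not depend on $T$.

This event is determined by the history. On the successful paths just counted, the conditional variance of $x$ is at most $1/(2s_0)$, so $|x-x^*|\le r$ with conditional probability at least $1/2$. Hence
$$\mathbb Q\big(|x-x^*|\le r\text{ and rounds }1,\dots,T\text{ are trapped}\big)\ge\tfrac12c_1T^{-(1+\epsilon)/2}.$$
The left side is at most the supremum in the lemma. ∎
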